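\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Alternating Projections for the Absolute Value Equation:\\
Exact Conditions, Exact Rates and Random Rectangular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
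\maketitle

\begin{abstract}
We determine the matrices $A,B\in\R^{m\times n}$ for which the method of alternating projections (MAP) solves $Ax+B|x|=c$ for every right-hand side and from every initial point, and we compute its exact worst-case global linear rate. For $m=n$, the known $P$-matrix condition turns out to be necessary. Nondegeneracy, whose necessity was conjectured by Alcantara, Chen and Tam, is needed even if only solvable equations are considered. For Gaussian matrices and a planted solution, we prove that with high probability every MAP sequence converges linearly to a solution if $m\le(1/2-\varepsilon)n$ or $m\ge 9n/5$. The first range extends to $m\le0.508n$ when the planted solution is Gaussian. In the second range the rate is independent of the dimension.
\end{abstract}

\section{Introduction}
This paper concerns the \emph{absolute value equation (AVE)}
\begin{equation}\label{eq:ave}
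Ax+B|x|=c,
\end{equation}
with data $A,B\in\R^{m\times n}$ and $c\in\R^m$. The square equation goes back to Rohn~\cite{Rohn} and the rectangular one to Mangasarian~\cite{Man}. It contains the linear complementarity problem and is NP-hard~\cite{Man}.

\medskip
Alcantara, Chen and Tam~\cite{ACT} proposed to treat \eqref{eq:ave} as a feasibility problem. Put $T:=[\,A+B\;\;B-A\,]$ and
\[
C_1:=\{w\in\R^{2n}:Tw=\sqrt2\,c\},\qquad
C_2:=\{(u,v)\in\R^n_+\times\R^n_+:\ip uv=0\}.
\]
Then $x$ solves \eqref{eq:ave} exactly when $\sqrt2\,(x_+,(-x)_+)\in C_1\cap C_2$. A \emph{MAP sequence} is any sequence satisfying
\begin{equation}\label{eq:map}
w^{k+1}\in(P_{C_1}\circ P_{C_2})(w^k),
\end{equation}
where $P_{C_i}$ is the metric projector and ties are broken arbitrarily. Since $C_2$ is not convex, $P_{C_1}\circ P_{C_2}$ may have fixed points outside $C_1\cap C_2$. We call them \emph{spurious}. The earlier results closest to ours fall into three groups.
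\begin{itemize}
\item[(a)] \textit{MAP for square systems.} Let $Q:=(A^\T+B^\T)(A^\T-B^\T)^{-1}$. The main fixed point theorem of~\cite{ACT} excludes spurious fixed points when $Q$ is a $P$-matrix, that is, when its principal minors are positive. The same paper proves local linear convergence at strictly complementary solutions when $Q$ is nondegenerate, that is, when these minors are nonzero. Alcantara and Lee~\cite{AL} later obtained global convergence for $P$-matrices, with a local linear rate.
\item[(b)] \textit{Projection methods for rectangular systems.} For arbitrary $m$ and $n$, a regularity condition in~\cite{ACT} excludes spurious fixed points from a certain region. Xiao, Zhang and Zhong~\cite{XZZ} show that all stationary points of a projected gradient method on $C_2$ are solutions if $m\le n$ and $A+BD$ has full row rank for every diagonal $D$ with entries in $[-1,1]$. After the rows of $T$ are orthonormalized, this covers the fixed points of MAP. They point out that the condition is not necessary.
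\item[(c)] \textit{Other methods for rectangular systems.} The randomized iterations of Xie, Qi and Han~\cite{XQH} and the fixed point iterations of Chen, Li and Li~\cite{CLL} converge under comparisons of norms or singular values, such as $\|A^\dagger B\|<1$ with $A$ of full row rank.
\end{itemize}

Our first aim is to replace these sufficient conditions by exact ones. For arbitrary $m$ and $n$, Theorem~\ref{thm:fix} characterizes the absence of spurious fixed points for all $c$, and also for all $c$ whose linear programming relaxation is feasible. For $m=n$ the first property is equivalent to the $P$-matrix condition (Theorem~\ref{thm:P}), while the second holds for a larger class. Theorem~\ref{thm:conj} proves the conjecture of \cite[Section~3.1]{ACT} that global convergence requires nondegeneracy, where we understand global convergence to be required for every solvable equation. Theorem~\ref{thm:rate} identifies the best possible factor by which each MAP step reduces the distance to $C_2$. It holds globally and needs no boundedness or strict complementarity assumption.

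\medskip
Our second aim is to treat the random rectangular equations on which MAP was tested in \cite[Example~4.3]{ACT}. There $A$ and $B$ are Gaussian and $c=Ax^*+B|x^*|$. We prove that, with probability tending to one, every MAP sequence converges linearly to a solution in each of the following cases.
\begin{itemize}
\item $m\le0.27n$, simultaneously for all $c$ and at a dimension-free rate (Theorem~\ref{thm:all}).
\item $m\le(1/2-\varepsilon)n$ for any fixed $x^*$, or $m\le0.508n$ for Gaussian $x^*$ (Theorem~\ref{thm:under}).
\item $m\ge9n/5$ for any fixed $x^*$, at a dimension-free rate (Theorem~\ref{thm:over}).
\end{itemize}
The only earlier global statement about MAP for this model that we know of is the case $m\ge2n$, in which $C_1$ is a single point~\cite{ACT}. The idea of excluding fixed points by a union bound over supports, using the exact law of Gaussian least squares solutions, is taken from the work of Cartis and Thompson~\cite{CT} on iterative hard thresholding. Here we need the joint density of the solution and its residual, which leads to a formula of Kac--Rice type.

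\medskip
Section~\ref{sec:fix} deals with fixed points, Section~\ref{sec:conv} with rates of convergence, and Section~\ref{sec:random} with random equations.

\section{Fixed points of the alternating projections map}\label{sec:fix}
Throughout, $T\ne0$ and $c\in\Ran T$, so that $C_1\ne\emptyset$. We write $K:=\Ker T$, and $\Pi:=T^\dagger T$ is the orthogonal projector onto $K^\perp=\Ran T^\T$.

\subsection{Projection formulas}
The $i$th \emph{pair} of $w\in\R^{2n}$ is $(w_i,w_{n+i})$, and $j'$ denotes the index paired with $j$. A \emph{pattern} is a set $S\subseteq\{1,\dots,2n\}$ with at most one index from each pair. It is \emph{full} if $|S|=n$. We write $\R^S$ for the space of vectors supported in $S$, $w_S$ for the projection of $w$ onto $\R^S$, and $\one_S$ for the indicator vector of $S$. The polyhedral cones
\[
W_S:=\{w: w_j\ge\max(w_{j'},0)\text{ if }j\in S,\quad w_j\le0\text{ if }j,j'\notin S\}
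\]
cover $\R^{2n}$. Projecting pair by pair, as in \cite[Section~2.2]{ACT}, gives $P_{C_2}(w)=\{w_S:w\in W_S\}$. Thus a MAP step from $w\in C_1\cap W_S$, with \emph{residual} $r:=w_{S^c}$, satisfies
\begin{equation}\label{eq:step}
w^+=w_S+\Pi r=w-P_Kr,\qquad \dist(w,C_2)=\|r\|,\qquad \dist(w^+,C_2)\le\|\Pi r\|.
\end{equation}
In particular, $w$ is a spurious fixed point if and only if, for some pattern $S$,
\begin{equation}\label{eq:spur}
w\in C_1\cap W_S\quad\text{and}\quad 0\ne w_{S^c}\in K^\perp .
\end{equation}
If moreover $w$ is interior to $W_S$, we call it a \emph{trap}. Near a trap, MAP is the nonexpansive map $z\mapsto P_{C_1}(z_S)$. Hence a trap is the center of a closed ball, disjoint from $C_2$, which no MAP sequence can leave.

All residuals belong to the closed cone
\[
\cN:=\{r\in\R^{2n}:\text{each pair of $r$ has a zero entry or two negative entries}\}.
\]
A pattern $S$ is \emph{adapted} to $r\in\cN$ if it consists of one index $j$ with $r_j=0$ from each pair that has a zero entry. In that case $r_S=0$, and $r+t\one_S$ is interior to $W_S$ for $t>\|r\|$.

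\subsection{Characterization of fixed points for arbitrary $m$ and $n$}

\begin{theorem}[Exact conditions for arbitrary $m$, $n$]\label{thm:fix}\leavevmode
\begin{itemize}
\item[\rm(a)] Spurious fixed points are absent for every $c\in\Ran T$ if and only if
\begin{equation}\label{eq:cond}
K^\perp\cap\cN=\{0\}.
\end{equation}
If \eqref{eq:cond} fails, there is a trap for some $c$.
\item[\rm(b)] Spurious fixed points are absent for every $c$ with $C_1\cap\R^{2n}_+\ne\emptyset$ if and only if
\begin{equation}\label{eq:cond2}
K^\perp\cap\cN\subseteq\R^{2n}_- .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Sufficiency follows from \eqref{eq:spur}. If $0\ne r\in K^\perp\cap\cN$, take $S$ adapted to $r$ and $t>\|r\|$. Then $w=r+t\one_S$ is a trap for $c=Tw/\sqrt2$.

(b) Assume \eqref{eq:cond2} and let $w'\in C_1\cap\R^{2n}_+$. If $w$ satisfied \eqref{eq:spur}, then $r=w_{S^c}\le0$ and $\|r\|^2=\ip rw=\ip r{w'}\le0$, which is impossible.

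Conversely, suppose that $r\in K^\perp\cap\cN$ has an entry $r_j>0$. Take $S$ adapted to $r$. Let $E$ consist of the vectors $e$ such that $e_{l'}=0$ for $l\in S$, and every pair of $e$ not meeting $S$ is nonnegative and has a zero entry. Then $\ip re\le0$ on $E$. The set $\Pi E$ is closed, being a finite union of polyhedral cones. So we can choose $e\in E$ minimizing the norm of $\bar r:=\Pi(\one_{\{j\}}-e)$. Since $\ip r{\bar r}=r_j-\ip re>0$, we have $\bar r\ne0$.

The point $e+\bar r$ lies in $\one_{\{j\}}+K$, whose distance from $E$ is $\|\bar r\|$. Hence $e$ is a nearest point of $E$ to $e+\bar r$. Reading this pair by pair, we find that $\bar r_S=0$ and that, for large $t$, the point $t\one_S+e$ is a projection of $w:=t\one_S+e+\bar r$ onto $C_2$. Therefore $w$ is a spurious fixed point for $C_1=w+K$. This set contains $t\one_S+\one_{\{j\}}\ge0$.
\end{proof}

In terms of the data, \eqref{eq:cond} says that there is no $y$ with $T^\T y\ne0$ such that, for each $i$, either $(B^\T y)_i=|(A^\T y)_i|$ or $(B^\T y)_i\le-|(A^\T y)_i|$.

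\begin{example}\label{ex}\leavevmode
\begin{enumerate}
\item For $|x_1|-|x_2|=c$, the pairs of $T^\T y$ are $(y,y)$ and $(-y,-y)$. So \eqref{eq:cond} holds, whereas the rank condition of~\cite{XZZ} fails at $D=0$.
\item Let $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. The pairs of $T^\T y$ are $(y_1+2y_2,y_1)$ and $(2y_1+y_2,y_2)$. If $T^\T y\in\cN$ and $y_1>0$, then $y_2=-y_1/2$, and the second pair has entries of opposite signs, a contradiction. By symmetry $y\le0$. So \eqref{eq:cond2} holds, although $Q=-\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ is not a $P$-matrix.
\end{enumerate}
\end{example}

\subsection{Characterization of fixed points for $m=n$}
Suppose that $A-B$ is nonsingular. Let $D$ be a diagonal sign matrix and $\Lambda:=\{i:D_{ii}=1\}$. The $i$th column of $(A-B)^{-1}(A+BD)$ is that of $Q^\T$ if $i\in\Lambda$, and that of the identity otherwise. Hence
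\begin{equation}\label{eq:det}
\det(A+BD)=\det(A-B)\det Q_{\Lambda\Lambda}.
\end{equation}
Up to the signs and order of their columns, these matrices $A+BD$ are the column submatrices $T_S$ with $S$ full.

\begin{theorem}[Exact condition for $m=n$]\label{thm:P}
Let $m=n=\rank T$. Spurious fixed points are absent for every $c\in\R^n$ if and only if $A-B$ is nonsingular and $Q$ is a $P$-matrix.
\end{theorem}

\begin{proof}
Sufficiency is the theorem of~\cite{ACT}, and it follows quickly from \eqref{eq:cond}. Vectors of $K^\perp$ have the form $(-Qv,v)$. If such a vector lies in $\cN$, then $v_i(Qv)_i\le0$ for all $i$. For a $P$-matrix this forces $v=0$ \cite[Theorem~3.3.4]{CPS}.

Suppose that the matrix condition fails. By \eqref{eq:det}, either $A+BD$ is singular for some sign matrix $D$, or two sign matrices differing in one entry give determinants of opposite signs. In both cases $A+BD$ is singular for a diagonal $D$ whose entries are $\pm1$, except possibly one entry $D_{ii}\in[-1,1]$. Choose $y\ne0$ with $(A+BD)^\T y=0$ and $(B^\T y)_i\le0$. The $l$th pair of $T^\T y$ is $(B^\T y)_l\,(1-D_{ll},1+D_{ll})$. Thus $0\ne T^\T y\in\cN$, and \eqref{eq:cond} fails.
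\end{proof}

The right-hand side supplied by Theorem~\ref{thm:fix}(a) need not give a solvable equation, so the conjecture of~\cite{ACT} requires another construction. Some quantifier over $c$ is needed in that conjecture, because MAP always succeeds for $c=0$~\cite{ACT}.

\begin{theorem}[Necessity of nondegeneracy]\label{thm:conj}
Let $m=n$, let $A-B$ be nonsingular, and let $Q$ be degenerate. Then there is a $c$ for which \eqref{eq:ave} is solvable and MAP has a trap.
\end{theorem}

\begin{proof}
By \eqref{eq:det}, there are both singular and nonsingular $T_S$ with $S$ full. Hence there are full patterns $S$ and $S'=(S\setminus\{j\})\cup\{j'\}$ with $T_S$ singular and $T_{S'}$ nonsingular. Take $y\neq0$ with $T_S^\T y=0$ and put $r=T^\T y$. Then $r_S=0$ and $r_{j'}\ne0$, and we may assume $r_{j'}>0$. For small $\varepsilon>0$, the point
\[
w:=\one_{S\setminus\{j\}}+\varepsilon\one_{\{j\}}+\varepsilon^2r
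\]
is a trap for $c=Tw/\sqrt2$. Let $z\in\R^{S'}$ solve $Tz=Tw$. Then $z\to\one_{S\setminus\{j\}}$ as $\varepsilon\to0$, and
\[
r_{j'}z_{j'}=\ip rz=\ip rw=\varepsilon^2\|r\|^2>0.
\]
So $z\in C_1\cap C_2$ for small $\varepsilon$.
\end{proof}

\begin{remark}
The cone $\cN$ is the limiting normal cone to $C_2$ at the origin. Thus \eqref{eq:cond} is the transversality of $K$ and $C_2$ there, the standard hypothesis for local linear convergence~\cite{LLM,DIL}. Its equivalence with the $P$-property is closely related to the theorem of Dontchev and Rockafellar~\cite{DR} that the Aubin property implies strong regularity for polyhedral variational inequalities.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

\subsection{The exact global rate}
Define
\begin{equation}\label{eq:rho}
\rho:=\max\{\|\Pi r\|^2:r\in\cN,\ \|r\|=1\}\in(0,1].
\end{equation}
Then $\rho<1$ is equivalent to \eqref{eq:cond}. Formula \eqref{eq:step} gives a contraction factor $\sqrt\rho$. The next lemma shows that the nonconvex projection gains the same factor again.

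\begin{lemma}\label{lem:half}
If $z\in C_2$ and $v\in K^\perp$, then $\dist(z+v,C_2)\le\sqrt\rho\,\|v\|$.
\end{lemma}

\begin{proof}
Form $e\in\cN$ from $v$ as follows. Keep each nonpositive pair, and in every other pair keep only one entry of largest modulus. We claim that $\dist(z+v,C_2)\le\|e\|$.

It suffices to check one pair, and by symmetry we may write the pairs of $z$ and $v$ as $(a,0)$ and $(v_1,v_2)$. If $v_1,v_2\le0$, compare $(a+v_1,v_2)$ with $(a,0)$. Otherwise, if $a+v_1\ge0$, the point $(a+v_1,0)$ is at distance $|v_2|$. In the remaining case $v_1<-a\le 0<v_2$, and $(0,v_2)$ is at distance $|a+v_1|\le|v_1|$. This proves the claim. Finally, $\|e\|^2=\ip ev=\ip{\Pi e}v\le\sqrt\rho\,\|e\|\|v\|$.
\end{proof}

Every MAP sequence lies in $C_1$ after one step, so we may start it there.

\begin{theorem}[Exact global rate]\label{thm:rate}
Let $m$ and $n$ be arbitrary.
\begin{itemize}
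\item[\rm(a)] If $\rho<1$, then for every $c\in\Ran T$, every MAP sequence with $w^0\in C_1$ converges to some $w^*\in C_1\cap C_2$. Moreover, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\dist(w^{k+1},C_2)\le\rho\dist(w^k,C_2),\qquad
\|w^k-w^*\|\le\frac{\rho^k}{1-\rho}\dist(w^0,C_2).
\end{equation}
\item[\rm(b)] For all $A$ and $B$, there are $c\in\Ran T$ and $w^0\in C_1$ such that the MAP sequence is unique and $\dist(w^k,C_2)=\rho^k$ for all $k\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:half} to $w^+=w_S+\Pi r$ and use $\|\Pi r\|\le\sqrt\rho\|r\|$. This gives the first inequality. By \eqref{eq:step}, $\|w^{k+1}-w^k\|\le\dist(w^k,C_2)$. Summation gives convergence and the second inequality. The limit lies in both closed sets.

(b) Let $r$ attain \eqref{eq:rho}, and let $S$ be adapted to $r$. All vectors of $\R^{S^c}$ near $r$ lie in $\cN$. So $r$ is a critical point of the Rayleigh quotient of $\Pi$ on $\R^{S^c}$, which means that
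\begin{equation}\label{eq:eig}
\Pi r=\rho r+g,\qquad g\in\R^S,\qquad\|g\|^2=\rho(1-\rho).
\end{equation}
Put $w^k:=t\one_S+\sum_{l<k}\rho^lg+\rho^kr$ and $c:=Tw^0/\sqrt2$. The middle term is bounded in $k$, since $g=0$ when $\rho=1$. For large $t$, all $w^k$ are therefore interior to $W_S$, with residual $\rho^kr$. By \eqref{eq:step} and \eqref{eq:eig}, they form the MAP sequence from $w^0$.
\end{proof}

\subsection{The rate for $m=n$}

\begin{theorem}\label{thm:square}
If $m=n$ and $Q$ is a $P$-matrix, then
\[
\rho=\max_{S\text{ full}}\big\|P_K|_{\R^S}\big\|^2
=\frac12+\max_{y\ne0}\frac{\ip{|A^\T y|}{|B^\T y|}}{\|A^\T y\|^2+\|B^\T y\|^2}.
\]
In particular, $\rho\le\frac12+\frac q{1+q^2}$ whenever $q:=\|A^{-1}B\|<1$.
\end{theorem}

\begin{proof}
Let $\hat\rho$ be the maximum of $\|v_S\|^2$ over full $S$ and unit vectors $v\in K^\perp$. Since $\R^S\subseteq\cN$, we have $\hat\rho\le\rho<1$. With $a=A^\T y$ and $b=B^\T y$, the pairs of $T^\T y$ are $(b_i+a_i,b_i-a_i)$. This identifies $\hat\rho$ with the last expression in the statement.

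The complement of a full pattern is full, so the minimum of $\|v_S\|^2$ over the same $S$ and $v$ is $1-\hat\rho$. The maps $\Pi:\R^S\to K^\perp$ and $v\mapsto v_S$ are adjoint, and both spaces have dimension $n$. Hence
\begin{equation}\label{eq:lower}
\|\Pi e\|^2\ge(1-\hat\rho)\|e\|^2\qquad(S\text{ full},\ e\in\R^S),
\end{equation}
with equality for some $S$ and $e\ne0$. This identifies $\hat\rho$ with the middle expression.

It remains to prove $\rho\le\hat\rho$. Take $r,S,g$ as in \eqref{eq:eig}. Apply Theorem~\ref{thm:rate}(a) with $w^0=\one_S+t\Pi r$ and $C_1=w^0+K$. We get $e=O(t)$ with $\one_S+e\in C_2$ and $\Pi e=t\Pi r$. For small $t>0$, the support of $\one_S+e$ contains $S$. So $e$ is supported in a full pattern and $\ip re\le0$. By \eqref{eq:eig} and \eqref{eq:lower},
\[
t\rho=\ip{\Pi r}e\le\|g\|\|e\|\le t\rho\sqrt{(1-\rho)/(1-\hat\rho)},
\]
as required.

If $q<1$, then $A+BD$ is nonsingular for all diagonal $D$ with entries in $[-1,1]$, so $Q$ is a $P$-matrix by \eqref{eq:det}. The last bound follows from $\|b\|\le q\|a\|$.
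\end{proof}

The local factor in \cite[Section~3.3]{ACT} is $\|P_K|_{\R^S}\|$, where $S$ is the support of a strictly complementary solution. Thus the global factor is the square of the largest of those local bounds.

\subsection{Convergence for a single right-hand side}
The following proposition turns any result excluding spurious fixed points, such as Theorem~\ref{thm:fix}(b), into a convergence result.

\begin{proposition}\label{prop:single}
Suppose that there is no spurious fixed point for a given $c\in\Ran T$. Then the conclusion of Theorem~\ref{thm:rate}(a) holds for this $c$, with some $\rho_c<1$ in place of $\rho$.
\end{proposition}

\begin{proof}
Fix $S$ with $C_1\cap W_S\ne\emptyset$. This polyhedron has recession cone $K\cap W_S$. Hence
\[
\{tw:t>0,\ w\in C_1\cap W_S\}\cup(K\cap W_S)
\]
is a finitely generated cone, and its image $Z_S$ under $w\mapsto w_{S^c}$ is closed. We claim that $Z_S\cap K^\perp=\{0\}$. For the first part of the union, this is the hypothesis. For $w\in K$ with $w_{S^c}\in K^\perp$, it follows from $\|w_{S^c}\|^2=\ip{w_{S^c}}w=0$.

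By compactness, there is $\rho_c<1$ with $\|\Pi r\|\le\rho_c\|r\|$ on all the cones $Z_S$. Now use \eqref{eq:step} and sum as before.
\end{proof}

\section{Randomly generated equations}\label{sec:random}
In this section the entries of $A$ and $B$ are independent standard normal variables. Then $T$ also has independent, identically distributed centered normal entries. For $m<2n$, the subspace $K$ is uniformly distributed, of dimension
\[
p:=2n-m.
\]
The symbols $C$, $c_0>0$ and $\rho_0<1$ denote absolute constants, which may change from line to line, and $\Phi$ is the standard normal distribution function.

\subsection{All right-hand sides}

\begin{lemma}\label{lem:angle}
There is an absolute constant $\eta\in(0,1)$ with the following property. If $V\subseteq\R^{2n}$ is a uniformly distributed subspace of dimension at most $0.27n$, then with probability at least $1-Ce^{-c_0n}$,
\[
\ip rv\le\sqrt{1-\eta^2}\,\|r\|\|v\|\qquad\text{for all }r\in\cN,\ v\in V.
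\]
\end{lemma}

\begin{proof}
We use Gordon's theorem~\cite{Gordon}, combined with Gaussian concentration, in the following form. Let $G$ be a standard Gaussian matrix with $\nu$ rows, let $X$ be a closed subset of the unit sphere, and let $\mathrm w:=\mathbb E\max_{r\in X}\ip gr$ for a standard Gaussian vector $g$. Then $\min_{r\in X}\|Gr\|\ge\sqrt{\nu-1}-\mathrm w-t$ with probability at least $1-e^{-t^2/2}$.

Take $V=\Ker G$, so that $\nu\ge1.73n$, and let $X$ be the set of unit vectors of $\cN$. The square of $\max_{r\in X}\ip gr$ is a sum over the pairs of $g$. A pair $(g_1,g_2)$ contributes $g_1^2+g_2^2$ if both entries are negative, and $\max(g_1^2,g_2^2)$ otherwise. Hence
\[
\mathrm w^2\le n\left(\tfrac14\cdot2+\tfrac34\big(1+\tfrac2\pi\big)\right)<1.728n.
\]
With the stated probability, $\min_X\|Gr\|\ge c_0\sqrt n$ and $\|G\|\le4\sqrt n$. Since $\dist(r,V)\ge\|Gr\|/\|G\|$, the lemma follows.
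\end{proof}

Taking $V=K^\perp$ gives our first random result.

\begin{theorem}\label{thm:all}
If $m\le0.27n$, then $\rho\le1-\eta^2$ with probability at least $1-Ce^{-c_0n}$. On this event, \eqref{eq:rate} holds simultaneously for all $c\in\R^m$.
\end{theorem}

\subsection{The probability that a pattern yields a fixed point}
To go further we fix the right-hand side. This is unavoidable when $\rank T>n$. In that case $K^\perp$ contains a line of vectors vanishing on a full pattern, so \eqref{eq:cond} and \eqref{eq:cond2} both fail.

Let $m<2n$, fix $x^*\in\R^n$, and put $c=Ax^*+B|x^*|$ and $z^*=\sqrt2\,(x^*_+,(-x^*)_+)$. Then $C_1=z^*+K$. Exchanging the two coordinates of a pair preserves $C_2$ and the law of $K$. In the proofs we may therefore assume that $z^*=(\zeta,0)$ with $\zeta=\sqrt2\,|x^*|$.

For a pattern $S$ with $|S|<m$, put
\[
s:=2n-|S|,\qquad \ell:=m-|S|=s-p,\qquad \xi:=z^*_{S^c}.
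\]
Let $w^S$ be the almost surely unique minimizer of $\|w_{S^c}\|$ over $C_1$, and set
\[
r^S:=(w^S)_{S^c}\in K^\perp,\qquad d^S:=z^*-w^S\in K.
\]
A point satisfying \eqref{eq:spur} must equal $w^S$. If $\xi=0$, then $w^S=z^*$.

\begin{lemma}\label{lem:law}
Let $\xi\ne0$. Then $r^S$ is distributed as the projection of $\xi$ onto a uniform $\ell$-dimensional subspace of $\R^{S^c}$. Given $r^S$, the vector $(d^S)_S$ is distributed as $\Delta g/\chi_{\ell+1}$. Here $\Delta:=\|\xi-r^S\|$, the vector $g$ is standard Gaussian in $\R^S$, and $\chi_{\ell+1}$ is an independent chi variable with $\ell+1$ degrees of freedom.
\end{lemma}

\begin{proof}
Represent $K$ as the range of a standard Gaussian $2n\times p$ matrix. Let $G$ and $G'$ be its independent row blocks indexed by $S^c$ and $S$. With $\beta=G^\dagger\xi$, we have $r^S=\xi-G\beta$ and $(d^S)_S=G'\beta$. This gives the first claim.

Take a thin singular value decomposition $G=U\Sigma V^\T$, with $U$ uniformly distributed and independent of $\Sigma$. Given $\Ran U$, the vector $U^\T\xi$ is uniform on the sphere of radius $\Delta$. So $\|\beta\|/\Delta$ is independent of $\Ran U$, and has the law of $((G^\T G)^{-1})_{11}^{1/2}$. The reciprocal of this variable is the distance from one column of $G$ to the span of the others, whose law is $\chi_{s-p+1}$. Finally, given $G$, the vector $G'\beta$ has the law of $\|\beta\|g$.
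\end{proof}

For $0\le\delta\le1/4$ and $R\ge1$, define the event
\[
E_S(\delta,R):=\big\{\,0<\|d^S\|\le R\|r^S\|,\quad\dist(w^S,W_S)\le\delta\|r^S\|\,\big\}.
\]
For $a>0$ and $\omega\ge0$, define
\begin{equation}\label{eq:I}
I_S(a,\omega):=(2\pi)^{-n}\int\exp\big(-\tfrac12\|az^*-w\|^2-\tfrac12\omega^2\|w_{S^c}\|^2\big)\,dw.
\end{equation}
The integral runs over all $w$ with $\ip{az^*-w}{w_{S^c}}\ge0$ and $\dist(w,W_S)\le4\delta\sqrt n$.

\begin{lemma}\label{lem:moment}
Let $\Omega:=6R\sqrt{(p+1)/(m+1)}$. There is a set $\cA\subseteq(0,\infty)$ with $\int_\cA da/a\le n\log(18nR)$ such that, for every pattern with $|S|<m$,
\[
\PP\big(E_S(\delta,R)\big)\le Cn^2\binom{s-2}{p-1}\int_\cA\int_0^\Omega\omega^pI_S(a,\omega)\,d\omega\,\frac{da}a .
\]
\end{lemma}

\begin{proof}
We may assume $\xi\ne0$. The point $w^S$ lies on the hypersurface $\ip{d^S}{r^S}=0$, so we first perturb it to obtain a density. Let $t$ be independent and uniform on $[1-\frac1{2n},1]$, and put
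\[
w:=w^S-(1-t)r^S,\qquad r:=w_{S^c}=tr^S,\qquad d:=z^*-w=d^S+(1-t)r^S.
\]
The direction of $r$ determines $r^S$, which is the projection of $\xi$ onto it. Hence $w$ determines $w^S$ and $t$.

\smallskip
\emph{Step 1: the density of $w$.} Let $\vartheta$ be the angle between $r^S$ and $\xi$. By Lemma~\ref{lem:law}, $\cos^2\vartheta$ has the law $\mathrm{Beta}(\ell/2,p/2)$, and $\cot\vartheta=\|r^S\|/\Delta$. By rotational symmetry about $\xi$, the direction of $r$ has density
\[
\frac{\Gamma(\frac s2)\Gamma(\frac{s-1}2)}{\pi^{(s-1)/2}\Gamma(\frac\ell2)\Gamma(\frac p2)}\Big(\frac{\|r^S\|}\Delta\Big)^{\ell-1}
\]
with respect to surface measure on the hemisphere $\vartheta<\pi/2$. Passing to the density of $r$ multiplies this by $2n\|r^S\|^{-1}\|r\|^{1-s}$. Given $r$, the vector $w_S$ has the multivariate Student density
\[
\frac{\Gamma(\frac{m+1}2)}{\pi^{|S|/2}\Gamma(\frac{\ell+1}2)}\,\frac{\Delta^{\ell+1}}{\|d^S\|^{m+1}} .
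\]
Multiply these factors and apply the duplication formula for $\Gamma$ three times. The density of $w$ is
\begin{equation}\label{eq:density}
f(w)=2n\,t^{1-s}\,\pi^{-n}\binom{s-2}{p-1}\,\Delta^2\,
\frac{\Gamma(\frac{m+1}2)}{\|d^S\|^{m+1}}\,\frac{\Gamma(\frac{p+1}2)}{\|r^S\|^{p+1}} .
\end{equation}

\smallskip
\emph{Step 2: bounds on the event.} Assume $E_S(\delta,R)$, and let $\tilde w$ be the projection of $w^S$ onto $W_S$. Since $z^*\in C_2$,
\[
(1-\delta)\|r^S\|\le\|\tilde w_{S^c}\|=\dist(\tilde w,C_2)\le\|d^S\|+\delta\|r^S\|.
\]
So $\|r^S\|\le2\|d^S\|$. Since $d^S\perp r^S$, it follows that $\|d^S\|^2\le\|d\|^2\le(1+n^{-2})\|d^S\|^2$. Multiplying the coordinates in $S^c$ by $t$ is nonexpansive and maps $W_S$ into itself. Using also $\|\xi\|^2=\|r^S\|^2+\Delta^2$ and $\Delta\le\|d^S\|$, we obtain
\begin{equation}\label{eq:ranges}
\begin{gathered}
\ip dr\ge0,\qquad\dist(w,W_S)\le2\delta\|d\|,\\
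\|d\|\le3R\|r\|,\qquad\|\xi\|/3\le\|d\|\le3R\|\xi\|.
\end{gathered}
\end{equation}
Moreover $t^{1-s}\le e$. Thus, up to an absolute factor, \eqref{eq:density} is bounded above by the same expression with $t,\Delta,d^S,r^S$ replaced by $1,\|d\|,d,r$.

\smallskip
\emph{Step 3: a Gaussian mixture.} The probabilities $\PP(\nu/2\le\chi_\nu^2\le2\nu)$ are bounded away from zero for integers $\nu\ge1$. Hence, for $x>0$,
\[
\Gamma(\tfrac\nu2)\,x^{-\nu}\le C\,2^{-\nu/2}\int_{\{a>0\,:\ \nu/2\le a^2x^2\le2\nu\}}a^{\nu-1}e^{-a^2x^2/2}\,da .
\]
Apply this to $(\nu,x)=(m+1,\|d\|)$ with variable $a$, and to $(p+1,\|r\|)$ with variable $\omega a$. On the domain of integration, $1\le a\|d\|\le2\sqrt n$. By \eqref{eq:ranges},
\[
a\dist(w,W_S)\le4\delta\sqrt n,\qquad \omega\le\Omega,\qquad \frac1{3R\sqrt n}\le a\|\xi\|_\infty\le6\sqrt n .
\]
Let $\cA$ be the union of the intervals $\zeta_i^{-1}[\frac1{3R\sqrt n},6\sqrt n]$ over $\zeta_i>0$. It does not depend on $S$ and satisfies the stated bound. Since $\|d\|^2\le4n/a^2$, on the event we have
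\[
f(w)\le\frac{Cn^2}{(2\pi)^n}\binom{s-2}{p-1}\iint a^{2n-1}\omega^p\,e^{-a^2(\|d\|^2+\omega^2\|r\|^2)/2}\,d\omega\,da,
\]
where $a\in\cA$, $0\le\omega\le\Omega$ and $a\dist(w,W_S)\le4\delta\sqrt n$. Integrate over all $w$ with $\ip dr\ge0$, and take $aw$ as the new variable.
\end{proof}

We next bound $I_S$ by a product over pairs. Choose $\varphi\ge1$ and put $\kappa:=\omega^2+2\varphi-1$. The $i$th pair has type $\iota(i)=1$ if $i\in S$, type $2$ if $n+i\in S$, and type $0$ otherwise. To each type we attach a planar cone and a quadratic form:
\begin{align*}
V_1&:=\{u\ge\max(v,0)\},& q_1&:=(u-\mu)^2+\kappa v^2,\\
V_2&:=\{v\ge\max(u,0)\},& q_2&:=\mu^2-2\varphi\mu u+\kappa u^2+v^2,\\
V_0&:=\{u\le0,\ v\le0\},& q_0&:=\mu^2-2\varphi\mu u+\kappa u^2+\kappa v^2.
\end{align*}
For $\mu\ge0$ and $L\ge0$, let
\[
J_\iota(\mu):=\frac1{2\pi}\int_{V_\iota}e^{-q_\iota/2}\,du\,dv,\qquad
J^L_\iota(\mu):=\frac1{2\pi}\int_{\R^2}e^{-q_\iota/2-L\dist((u,v),V_\iota)^2}\,du\,dv .
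\]
On the domain of \eqref{eq:I}, both $e^{(\varphi-1)\ip{az^*-w}{w_{S^c}}}$ and $e^{L(16\delta^2n-\dist(w,W_S)^2)}$ are at least one. Inserting the first factor, or both, gives
\begin{equation}\label{eq:product}
I_S(a,\omega)\le\prod_{i=1}^nJ_{\iota(i)}(a\zeta_i)\quad(\text{if }\delta=0),\qquad
I_S(a,\omega)\le e^{16L\delta^2n}\prod_{i=1}^nJ^L_{\iota(i)}(a\zeta_i).
\end{equation}

\subsection{Underdetermined equations}

\begin{theorem}[Global convergence for $m\le n$]\label{thm:under}
Let $m\le n$, fix $x^*\ne0$, and put $c=Ax^*+B|x^*|$. Except on an event of probability at most
\[
Cn^5\,2^{2m-n}\exp\Big(-\frac{\|x^*\|_1^2}{18\pi\|x^*\|^2}\Big),
\]
there is no spurious fixed point, and every MAP sequence converges linearly to a point of $C_1\cap C_2$.
\end{theorem}

The bound tends to zero for $m\le(1/2-\varepsilon)n$, uniformly in $x^*$. (For $x^*=0$, \eqref{eq:spur} is impossible because $C_1=K$.) If $x^*$ is an independent standard Gaussian vector, then $\|x^*\|_1^2/(n\|x^*\|^2)\to2/\pi$ in probability. Since $0.016\log2<1/(9\pi^2)$, the failure probability then tends to zero for $m\le0.508n$.

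\begin{proof}
By Proposition~\ref{prop:single}, it suffices to exclude \eqref{eq:spur}. Almost surely any $m$ columns of $T$ are independent, which excludes patterns with $|S|\ge m$.

For the other patterns with $\xi\ne0$, Lemma~\ref{lem:law} shows that $\|d^S\|^2/\|r^S\|^2$ has the law of $(\chi^2_p/\chi^2_\ell)(1+\chi^2_{|S|}/\chi^2_{\ell+1})$, with independent variables. Its fourth root has mean at most $C\sqrt n$. Take $R=36^n$. By Markov's inequality and a union bound over at most $3^n$ patterns, all these patterns satisfy $\|d^S\|\le R\|r^S\|$, except with probability $C\sqrt n\,2^{-n}$. This term is within the claimed bound when $m\ge n/4$, since $\|x^*\|_1^2\le n\|x^*\|^2$. To cover all $m$ we enlarge $R$ to $144^n$, which reduces the term to $C\sqrt n\,4^{-n}$. It remains to bound $\sum_{|S|<m}\PP(E_S(0,R))$.

Fix $a_0\ge0$. The ratio $\varphi/\sqrt\kappa$ equals one at $\varphi=1+\omega$ and tends to infinity with $\varphi$. Given $a$ and $\omega$, we can therefore choose $\varphi\ge1+\omega$ with $a\varphi/\sqrt\kappa=\max(a,a_0)$. Put
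\[
\mu_i=a\zeta_i,\qquad b_i=a_0\zeta_i,\qquad \lambda_i=\max(\mu_i,b_i).
\]
Enlarge $V_1$ to $\{u\ge0\}$ and $V_2$ to $\{v\ge0\}$. Completing squares, and using $\lambda_i^2-\mu_i^2\le b_i^2$, we get
\[
J_1(\mu_i)\le\frac{e^{b_i^2/2}\Phi(\lambda_i)}{\sqrt\kappa},\qquad
J_2(\mu_i)\le\frac{e^{b_i^2/2}}{2\sqrt\kappa},\qquad
J_0(\mu_i)\le\frac{e^{b_i^2/2}\Phi(-\lambda_i)}{2\kappa}.
\]
The powers of $\kappa$ in \eqref{eq:product} multiply to $\kappa^{-s/2}\le(1+\omega)^{-s}$. The binomial theorem gives $\binom{s-2}{p-1}\omega^p(1+\omega)^{-s}\le(1+\omega)^{-1}$. We insert the factor $4^{m-|S|}\ge1$ and then sum over all patterns:
\[
\sum_{|S|<m}\binom{s-2}{p-1}\omega^pI_S(a,\omega)
\le\frac{4^m}{1+\omega}\prod_{i=1}^ne^{b_i^2/2}\Big(\frac{\Phi(\lambda_i)}4+\frac18+\frac{\Phi(-\lambda_i)}2\Big).
\]
The last bracket equals $\frac12\big(\frac34+\frac12\Phi(-\lambda_i)\big)$. Since $|\Phi''|\le1/4$,
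\[
\Phi(-\lambda_i)\le\Phi(-b_i)\le\frac12-\frac{b_i}{\sqrt{2\pi}}+\frac{b_i^2}8 .
\]
So the product is at most
\[
2^{-n}\exp\Big(\frac9{16}a_0^2\|\zeta\|^2-\frac{a_0\|\zeta\|_1}{\sqrt{8\pi}}\Big).
\]
The best choice of $a_0$ makes the exponent $-\|\zeta\|_1^2/(18\pi\|\zeta\|^2)$. Finally, the prefactor and the integrals in Lemma~\ref{lem:moment} contribute at most $Cn^3\log(18nR)\log(1+\Omega)\le Cn^5$.
\end{proof}

\subsection{Overdetermined equations}
The constant $9/5$ comes from the following estimate in the plane.

\begin{lemma}\label{lem:scalar}
For each $\omega\ge0$ there are $\varphi\ge1$ and $L<\infty$ such that
\[
\tfrac54\max(1,4\omega)^{1/5}\,\sup_{\mu\ge0}\big(J^L_1+J^L_2+\tfrac54J^L_0\big)(\mu)<0.99 .
\]
\end{lemma}

\begin{proof}
Let $h:=\sqrt{1+\omega^2}$ and
\[
\psi(x):=e^{x^2/2}\Phi(-x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xt-t^2/2}\,dt .
\]
This function is convex and decreasing, with $\psi(0)=1/2$.

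\smallskip
\emph{Step 1: a bound without the penalty.} Suppose that $\kappa\le\varphi^2\le\kappa+1$ and $\kappa\ge5/2$. These conditions hold at $\varphi=1+h$, where $\kappa=\varphi^2-1=h^2+2h$. They also hold for slightly smaller $\varphi$, and then $\varphi^2<\kappa+1$. Put
\[
x:=\frac{\varphi\mu}{\sqrt{\kappa(\kappa+1)}},\qquad\gamma:=\frac\kappa\varphi,
\]
so that $\gamma x\le\mu$. On $V_0$ we have $q_0\ge q_1$ and $q_0\ge q_2$. Splitting $V_0$ along the diagonal gives
\begin{align*}
J_1+J_2+J_0&\le\frac1{2\pi}\int_{u\ge v}e^{-q_1/2}+\frac1{2\pi}\int_{v\ge u}e^{-q_2/2}\\
&=\frac{\Phi(\gamma x)+e^{(\varphi^2/\kappa-1)\mu^2/2}\,\Phi(-x)}{\sqrt\kappa}
\le\frac{\Phi(\gamma x)+\psi(x)}{\sqrt\kappa}.
\end{align*}
The last step uses $\varphi^2\le\kappa+1$. Since $\varphi^2\ge\kappa$, we also have
\[
J_0=\frac{e^{-\mu^2/2}\,\psi(\varphi\mu/\sqrt\kappa)}{2\kappa}\le\frac{\Phi(-\mu)}{2\kappa}\le\frac{\Phi(-\gamma x)}{2\kappa}.
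\]
As $1/(8\sqrt\kappa)\le0.08$, we conclude that
\[
\sqrt\kappa\,\big(J_1+J_2+\tfrac54J_0\big)\le1+\psi(x)-0.92\,\Phi(-\gamma x).
\]
The function $\Phi(-t)$ is convex for $t\ge0$. Its tangent at $3/2$ takes the values $0.261\ldots$ at $0$ and $0.002\ldots$ at $2$. So $\Phi(-t)\ge1/4-t/8$ on $[0,2]$. We use this and the convexity of $\psi$ for $x\le2/\gamma$, and the monotonicity of $\psi$ for $x\ge2/\gamma$. The result is
\begin{equation}\label{eq:scalar}
\tfrac54\max(1,4\omega)^{1/5}\sup_{\mu\ge0}\big(J_1+J_2+\tfrac54J_0\big)
\le H\cdot\big(1+\max\{0.27,\psi(2/\gamma)\}\big),
\end{equation}
where $H:=\frac54\max(1,4\omega)^{1/5}\kappa^{-1/2}$.

\smallskip
\emph{Step 2: evaluation at $\varphi=1+h$.} Here $\gamma=\varphi-1/\varphi$ increases with $\omega$. It equals $2$ at $\omega=1$ and is less than $3$ at $\omega=2$. For $\omega\le1/4$ we have $H\le5/(4\sqrt3)<0.73$. For $\omega\ge1/4$,
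\[
H^{10}=16\,(5/4)^{10}\,\frac{h^2-1}{(h^2+2h)^5}.
\]
The derivative of this expression has the sign of $-(4h^3+3h^2-5h-5)$. The cubic increases for $h\ge1$ and has its root in $(1.187,1.19)$. Therefore $H$ decreases for $\omega\ge1$, and for all $\omega$,
\[
H\le\frac54\cdot\frac{\big(16(1.19^2-1)\big)^{1/10}}{\sqrt{1.187^2+2\cdot1.187}}<0.777 .
\]
Also $H<0.751$ at $\omega=1$, $H<0.62$ at $\omega=2$, $\psi(1)<0.27$ and $\psi(2/3)<0.316$. The right side of \eqref{eq:scalar} is thus at most
\[
0.777\cdot1.27\ \ (\omega\le1),\qquad0.751\cdot1.316\ \ (1\le\omega\le2),\qquad0.62\cdot1.5\ \ (\omega\ge2).
\]
Each product is less than $0.99$. The right side of \eqref{eq:scalar} is continuous in $\varphi$. We fix $\varphi$ slightly below $1+h$, so that it is still less than $0.99$ and $\varphi^2<\kappa+1$.

\smallskip
\emph{Step 3: the penalty.} It remains to show that $J^L_\iota\to J_\iota$ uniformly in $\mu\ge0$ as $L\to\infty$.

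For $\iota=1$, the weight $e^{-q_1/2}$ is a fixed multiple of a Gaussian density whose covariance does not depend on $\mu$. Outside $V_1$, one of $u$ and $(u-v)/\sqrt2$ is negative, and its modulus is at most the distance to $V_1$. Both variables have densities bounded uniformly in $\mu$. So $J_1^L-J_1=O(L^{-1/2})$ uniformly.

For $\iota\in\{0,2\}$, the form $q_\iota$ is positive at all nonzero $(\mu,u,v)$ with $\mu\ge0$ and $(u,v)\in V_\iota$. This is clear if $u\le0$. If $0<u\le v$, it follows from
\[
q_2\ge\mu^2-2\varphi\mu u+(\kappa+1)u^2>0.
\]
By compactness and homogeneity, there are $L_0$ and $\varepsilon>0$ such that
\[
q_\iota/2+L_0\dist((u,v),V_\iota)^2\ge\varepsilon(u^2+v^2)\qquad\text{for all }\mu\ge0,\ (u,v)\in\R^2.
\]
So $J^L_\iota-J_\iota$ is at most the integral of $e^{-\varepsilon(u^2+v^2)-(L-L_0)\dist((u,v),V_\iota)^2}$ over the complement of $V_\iota$. This integral does not depend on $\mu$ and tends to zero.
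\end{proof}

\begin{theorem}[Global convergence for $m\ge9n/5$]\label{thm:over}
Let $m\ge9n/5$, fix $x^*\in\R^n$, and put $c=Ax^*+B|x^*|$ and $z^*=\sqrt2\,(x^*_+,(-x^*)_+)$. With probability at least $1-Ce^{-c_0n}$, every MAP sequence, from every $w^0\in\R^{2n}$, satisfies
\[
\|w^k-z^*\|\le C\rho_0^{\,k}\,\|w^0-z^*\|\qquad\text{for all }k\ge0 .
\]
In particular, $z^*$ is then the only fixed point.
\end{theorem}

\begin{proof}
If $m\ge2n$, then $C_1=\{z^*\}$ almost surely. So let $1\le p\le n/5$.

Let $\cN'$ be obtained from $\cN$ by changing the signs of the first $n$ coordinates. This cone contains $z^*-C_2$, as well as $\R^S$ for every pattern $S$. By Lemma~\ref{lem:angle} and rotational invariance, with the required probability $\dist(v,\cN')\ge\eta\|v\|$ for all $v\in K$. Consequently
\begin{equation}\label{eq:good}
\dist(w,C_2)\ge\eta\|w-z^*\|\quad(w\in C_1),\qquad
\|v_{S^c}\|\ge\eta\|v\|\quad(v\in K,\ S\text{ a pattern}).
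\end{equation}

Next we exclude the events $E_S(\delta,R)$ for $R:=3/\eta$ and a small absolute $\delta>0$. Note that all patterns have $|S|<m$, and that $\Omega\le6R$. Divide $[0,6R]$ into finitely many intervals, on each of which $\max(1,4\omega)^{1/5}$ varies by a factor of at most $1.001$. Apply Lemma~\ref{lem:scalar} at their left endpoints, and let $L$ be the largest of the resulting penalties. Choose $\delta\in(0,1/4]$ with $e^{16L\delta^2}\le1.001$. By the binomial theorem,
\[
\binom{s-2}{p-1}\omega^p\le\binom sp\omega^p\le\big(\tfrac54\big)^s(4\omega)^p\le\big(\tfrac54\big)^s\max(1,4\omega)^{n/5}.
\]
Here $s$ equals $n$ plus the number of pairs of type $0$. Since $I_S$ decreases in $\omega$, we may use \eqref{eq:product} at the left endpoint of the interval containing $\omega$. Summing over patterns gives, for all $a>0$ and $\omega\le6R$,
\[
\sum_S\binom{s-2}{p-1}\omega^pI_S(a,\omega)\le(0.99\cdot1.001^2)^n\le0.995^n .
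\]
By Lemma~\ref{lem:moment}, with the required probability no $E_S(\delta,R)$ occurs. Assume this and \eqref{eq:good}.

Let $w\in C_1\cap W_S$ have residual $r\ne0$, and put $\varepsilon:=\delta\eta^2/2$. We claim that $\|P_Kr\|>\varepsilon\|r\|$. Otherwise $v:=w-w^S\in K$ satisfies
\[
\eta^2\|v\|^2\le\|v_{S^c}\|^2=\ip v{r-r^S}=\ip v{P_Kr}\le\varepsilon\|v\|\|r\|.
\]
Thus $\|v\|\le\delta\|r\|/2$, and hence $\|r^S\|\ge\|r\|/2$ and $\dist(w^S,W_S)\le\delta\|r^S\|$. By \eqref{eq:good},
\[
\|d^S\|\le\|r\|/\eta+\|v\|\le R\|r^S\|.
\]
Also $\|d^S\|\ge\|w-z^*\|-\|v\|\ge\|r\|-\|v\|>0$. So $E_S(\delta,R)$ occurs, a contradiction.

By the claim and \eqref{eq:step}, each step from a point of $C_1$ multiplies the distance to $C_2$ by at most $\rho_0:=\sqrt{1-\varepsilon^2}$. For $k\ge1$, \eqref{eq:good} now gives
\[
\eta\|w^k-z^*\|\le\rho_0^{\,k-1}\dist(w^1,C_2)\le\rho_0^{\,k-1}\|w^1-z^*\|.
\]
Finally, any $z\in P_{C_2}(w^0)$ satisfies $\|z-z^*\|\le2\|w^0-z^*\|$, and $P_{C_1}$ is nonexpansive. Hence $\|w^1-z^*\|\le2\|w^0-z^*\|$.
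\end{proof}

\begin{remark}
The conditions in Theorems~\ref{thm:fix} and~\ref{thm:P} and the rate in Theorem~\ref{thm:rate} are exact, but we do not claim that the constants $0.27$, $0.508$ and $9/5$ are. Of the ratios $m/n<2$ tested in \cite[Example~4.3]{ACT}, our asymptotic results cover $0.25$ and $0.5$ and leave $0.75$ and $1.5$ open. Those experiments start at the origin, which may be easier than starting at an arbitrary point. The rate in Theorem~\ref{thm:under} may depend on the instance. Other algorithms can also succeed outside our ranges: linear programming recovers $z^*$ with high probability once $m\ge(3/2+\varepsilon)n$~\cite{DT}.
\end{remark}

\end{document}
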